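# Least Favorable Channels in Robust Transmit Beamforming with a Common SINR Target

Claude

*Autonomous unpublished manuscript*

This paper considers worst-case transmit beamforming for $K$ users who share one error radius, one noise level, and one SINR target. Wang and Shi showed that, when the worst-case errors at the optimum are unique, the robust problem reduces to a perfect-CSI problem at a single channel. We ask how much of this reduction survives without their assumption. The exact reduction breaks down near the feasibility limit of the semidefinite relaxation, for any channel estimates and all but finitely many radii, provided that the limiting SINR exceeds $1/(K-1)$. An approximate reduction survives when the right singular vectors of the estimate are evenly spread over the users. In terms of $\mu=1/(1+\mathrm{SINR})$, the gap between robust beamforming and perfect-CSI beamforming at the worst channel is at most $1/K$ for circulant Gram matrices, and this is sharp. For Rayleigh estimates with a common covariance, the gap in $\sqrt\mu$ is $O(\sqrt{\ln K/K})$ with high probability, uniformly in the number of antennas, the radius, and the power. This order is sharp up to the logarithm. In large systems of this kind, perfect CSI therefore adds a vanishing amount to the rate that linear beamforming can guarantee to every user, as long as the SINR is $o(K/\ln K)$.

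## 1. Introduction

When a base station has perfect channel state information (CSI), the beamformers that meet given signal-to-interference-plus-noise ratio (SINR) targets with least power can be found by convex optimization [1]. When each channel is only known to lie in a ball, one set of beamformers must work throughout the balls. The usual tool for this robust problem is a semidefinite relaxation (SDR) [2]. Sufficient conditions for its tightness are given in [3, 4].

Wang and Shi [5] proved tightness under a condition of another kind. Their Assumption A requires each user to have exactly one worst-case error at the optimum. They also observed that the robust problem then has the same value as the perfect-CSI problem at one channel in the uncertainty set. We call such a channel *least favorable*. In that situation, a transmitter that is told the true channel needs as much power, in the worst case, as one that is not. This is unexpected, because robust designs suffer from interference leakage that an informed transmitter could cancel. It raises the question studied here: how much is perfect CSI worth in the worst case, when Assumption A is not imposed?

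The closest earlier work is that of Chang, Ma, and Chi [6], developed further in [4]. They formulated the maximin problem of the informed transmitter. They proved that it has the same value as the SDR once the errors are lifted to positive semidefinite matrices, which amounts to letting the channel be random. That duality does not estimate the gap for an actual channel, and we know of no earlier bound on it. Designs that diagonalize the channel estimate, as ours does, are known for worst-case mean square error criteria on a single MIMO link [7, 8]. Large-system results for random rather than worst-case errors appear in [9].

We take a common radius, noise level, and target, and we obtain two complementary answers.

First, fix any channel estimates. Apart from finitely many radii, if the feasibility limit of the SDR exceeds $1/(K-1)$, then no least favorable channel exists near that limit. Assumption A therefore fails there (Theorem 4).

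Second, an explicit robust design and an explicit channel match each other up to a term $1/K$ and a term measuring the unevenness of the singular vectors (Theorem 9). The latter term is zero for circulant Gram matrices and tends to zero for Rayleigh estimates. In the circulant case we solve the robust problem exactly outside explicit intervals of radii (Theorem 10). In large i.i.d. Rayleigh systems, the robust and the informed transmitter have the same limiting power and the same feasibility threshold (Corollary 12). All comparisons are between linear schemes that treat interference as noise.

Section 2 states the problems. Section 3 shows that the exact reduction fails, and Section 4 proves the approximate one. Section 5 gives examples on sharpness, and Section 6 concludes.

*Notations.* We write $A^H$ for the conjugate transpose, $A^\dagger$ for the pseudoinverse, and $A\succeq0$ for positive semidefiniteness. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The $k$th coordinate vector is $e_k$, the submatrix of $H$ with columns in $J$ is $H_J$, and $t_+=\max(t,0)$.

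## 2. Signal Model and Problem Formulation

*2.1. Signal Model.* A base station with $M$ antennas serves $K\ge2$ single-antenna users with beamformers $g_1,\dots,g_K\in\mathbb C^M$. If user $k$ has channel $h$ and the noise variance is $\sigma^2>0$, then
$$\mathrm{SINR}_k(h)=\frac{|h^Hg_k|^2}{\sum_{i\ne k}|h^Hg_i|^2+\sigma^2}.$$
For a target $\gamma>0$, put $b=\gamma/(1+\gamma)$, $G_k=g_kg_k^H$, and $S=\sum_kG_k$. The power is $\operatorname{Tr}S$, and $\mathrm{SINR}_k(h)\ge\gamma$ reads
$$h^HG_kh\ge b\,(h^HSh+\sigma^2).\tag{1}$$
The estimate is $\tilde H=[\tilde h_1,\dots,\tilde h_K]$. The true channel $H=[h_1,\dots,h_K]$ lies in $U=U_1\times\dots\times U_K$, where $U_k=\{h:\|h-\tilde h_k\|\le\epsilon\}$ and $\epsilon>0$.

*2.2. Robust and Informed Designs.* Let $P_{\rm SDR}(\gamma)$ be the minimum of $\operatorname{Tr}S$ over matrices $G_k\succeq0$ satisfying (1) for all $h\in U_k$ and all $k$. The robust beamforming power $P_{\rm RP}(\gamma)$ is the same minimum over rank-one matrices. Infeasible problems have value $+\infty$.

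Let $p(H,\gamma)$ be the minimum when (1) is imposed only at $h=h_k$. In this case the rank constraint does not change the value [1]. The worst-case power of the informed transmitter is
$$P_{\rm CSI}(\gamma)=\sup_{H\in U}p(H,\gamma).$$
Clearly $P_{\rm CSI}\le P_{\rm SDR}\le P_{\rm RP}$. A channel $H\in U$ is *least favorable* if $p(H,\gamma)=P_{\rm SDR}(\gamma)<\infty$.

We also compare the designs at a fixed power $K\sigma^2\rho$, where $\rho>0$. For $X\in\{\mathrm{CSI},\mathrm{SDR},\mathrm{RP}\}$, define
$$\gamma_X=\sup\{\gamma>0:P_X(\gamma)\le K\sigma^2\rho\},\qquad \mu_X=\frac1{1+\gamma_X},$$
with $\sup\emptyset=0$. Define $\mu_H$ in the same way from $p(H,\cdot)$. The guaranteed rate per user is $-\log_2\mu_X$, and
$$\mu_H\le\mu_{\rm CSI}\le\mu_{\rm SDR}\le\mu_{\rm RP}\qquad(H\in U).\tag{2}$$

*2.3. Unique Worst-Case Errors.* The following condition concerns an optimal solution $\{G_k\}$ of the SDR.

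**Assumption A** ([5]). For each $k$, exactly one $h_k^*\in U_k$ gives equality in (1).

In [5] only boundary points of $U_k$ are counted, which is equivalent. Indeed, equality at an interior point would give a local, hence global, minimum of the quadratic slack in (1), whereas the slack is negative at $h=0$.

The next lemma is due to Wang and Shi. We include a direct proof.

**Lemma 1.** *Under Assumption A, the channel $H^*=[h_1^*,\dots,h_K^*]$ is least favorable.*

*Proof.* Suppose that $p(H^*,\gamma)<P_{\rm SDR}(\gamma)$. Scale a solution for $H^*$ up slightly. This gives $\{G_k'\}$ with power below $P_{\rm SDR}(\gamma)$ that satisfies (1) on an open neighborhood of each $h_k^*$. On the rest of $U_k$, the solution $\{G_k\}$ satisfies (1) with a uniform margin. Hence $\{(1-t)G_k+tG_k'\}$ is feasible for small $t>0$, contradicting optimality. $\square$

## 3. Failure of the Exact Reduction

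Feasibility under perfect CSI is governed by ranks, which are integers. The robust feasibility limit, in contrast, will be seen to decrease strictly with $\epsilon$. The two limits can therefore rarely agree.

The rank criterion is due to Hunger and Joham [10]. We prove the form that we need by a determinant scaling argument of the type used in [11].

**Lemma 2.** *We have $p(H,\gamma)<\infty$ if and only if*
$$b|J|<\operatorname{rank}H_J\quad\text{for every nonempty }J\subseteq\{1,\dots,K\}.\tag{3}$$
*If (3) holds on a compact set of channels, then $p(\cdot,\gamma)$ is bounded on a neighborhood of that set.*

*Proof.* Let $\{G_k\}$ be feasible. Let $G_k'$ and $S'$ be the compressions of $G_k$ and $S$ to the range of $H_J$. For $k\in J$,
$$b<\frac{h_k^HG_k'h_k}{h_k^HS'h_k}\le\operatorname{Tr}(S'^\dagger G_k').$$
Summing over $J$ gives $b|J|<\operatorname{rank}S'\le\operatorname{rank}H_J$.

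Conversely, choose $b'>b$ with $b'|J|\le\operatorname{rank}H_J$ for all $J$. For $s\in\mathbb R^K$, put $T=I+\sum_ke^{s_k}h_kh_k^H$. Then
$$\det T=\sum_Je^{\sum_{k\in J}s_k}\det(H_J^HH_J).$$
Scan the indices with $s_k>0$ in decreasing order of $s_k$, and keep each one whose channel is independent of the preceding ones. The resulting set $J$ satisfies
$$\sum_{k\in J}s_k=\int_0^\infty\operatorname{rank}H_{\{k:s_k>t\}}\,dt\ge b'\sum_k(s_k)_+.$$
Thus $\ln\det T-b\sum_ks_k$ is coercive and has a minimizer. There, the vectors $a_k=e^{s_k/2}h_k$ satisfy $a_k^HT^{-1}a_k=b$. With $g_i=tT^{-1}a_i$ we obtain
$$|a_k^Hg_k|^2=t^2b^2,\qquad\sum_i|a_k^Hg_i|^2=t^2a_k^H(T^{-1}-T^{-2})a_k<t^2b.$$
So (1) holds at $h_k$ for large $t$.

Finally, doubling a solution for $H$ makes it feasible on a neighborhood of $H$. A finite subcover gives the last claim. $\square$

Denote the feasibility limit of the SDR by $\bar\gamma(\epsilon)=\sup\{\gamma>0:P_{\rm SDR}(\gamma)<\infty\}$.

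**Lemma 3.** *We have $\bar\gamma(\epsilon)\le(1+\max_k\|\tilde h_k\|/\epsilon)^2$. If $\epsilon<\epsilon'$ and $\bar\gamma(\epsilon')>1/(K-1)$, then $\bar\gamma(\epsilon)>\bar\gamma(\epsilon')$.*

*Proof.* In a feasible solution, choose $k$ with $\|G_k\|$ smallest, and take any $i\ne k$. An error along a top eigenvector of $G_i$, with a suitable phase, gives $h\in U_k$ with $h^HG_ih\ge\epsilon^2\|G_i\|$. Since $h^HG_kh\le(\|\tilde h_k\|+\epsilon)^2\|G_k\|$, the bound follows.

Now let $b$ correspond to $\gamma=\bar\gamma(\epsilon')$, so that $bK>1$. Take feasible solutions for radius $\epsilon'$ and targets increasing to $\gamma$. Normalize them to unit power and pass to a limit point $\{G_k\}$. Then
$$h^H(G_k-bS)h\ge0\quad\text{whenever }\|h-\tilde h_k\|\le\epsilon'.$$
No $G_k$ is zero, since otherwise $h^HSh$ would vanish on a ball.

Let $J=\{k:G_k-bS\succeq0\}$. Taking traces gives $b|J|\le\sum_{k\in J}\operatorname{Tr}G_k$. Hence $J$ omits some user, and consequently $b|J|<1$. For $k\notin J$, the form $h^H(G_k-bS)h$ has no local minimum. It is therefore strictly positive on the ball of radius $\epsilon$.

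Add $\tau I$ to each $G_k$ with $k\in J$. For these users, $G_k-bS$ increases by $\tau(1-b|J|)I$. No ball contains the origin, so for small $\tau>0$ all $K$ forms are strictly positive on the balls of radius $\epsilon$. A large multiple of this solution is feasible for a target above $\gamma$. $\square$

**Theorem 4.** *Fix any $\tilde H$ and $\sigma$. For every radius with $\bar\gamma(\epsilon)>1/(K-1)$, with at most $K^2$ exceptions,*
$$P_{\rm CSI}(\bar\gamma)<\infty\qquad\text{and}\qquad\lim_{\gamma\uparrow\bar\gamma}P_{\rm SDR}(\gamma)=\infty.$$
*For such a radius and all $\gamma<\bar\gamma$ close enough to $\bar\gamma$, no least favorable channel exists, and Assumption A fails at every optimal solution.*

*Proof.* Put $\bar b=\bar\gamma/(1+\bar\gamma)$. Exclude the radii at which $\bar b=r/n$ for some integers $1\le r,n\le K$. By Lemma 3, at most $K^2$ of the radii under consideration are excluded.

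Every $H\in U$ satisfies (3) for all $b<\bar b$, so $\bar b|J|\le\operatorname{rank}H_J$. Equality has been excluded, and Lemma 2 gives $P_{\rm CSI}(\bar\gamma)<\infty$.

If $P_{\rm SDR}(\gamma)$ stayed bounded, a limit point of optimal solutions would be feasible at $\bar\gamma$. Twice that solution would be feasible for a larger target, which is impossible. The last assertion follows from the monotonicity of $P_{\rm CSI}$ and Lemma 1. $\square$

The restriction on $\bar\gamma$ is needed. If $M=1$ and no ball contains the origin, then $\bar\gamma=1/(K-1)$, and the shortest vectors of the balls form a least favorable channel for every feasible target.

## 4. Nearly Least Favorable Channels

We now fix the power and compare SINRs. The construction treats each singular value of $\tilde H$ separately. Put
$$m(y)=\frac1{1+\rho y^2},\qquad\omega(y)=\frac{\rho y}{1+\rho y^2}.$$
These are the minimum mean square error and the optimal linear coefficient for a scalar channel of gain $y$. For $x\ge0$ and $\theta>0$, define
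$$\psi(y)=m(y)-\theta(x-y)^2,\qquad\varphi_\theta(x)=\max_{y\in\mathbb R}\psi(y),$$
and let $Y_\theta(x)$ be the set of maximizers.

The function $\psi$ need not be concave. Part (ii) of the next lemma shows that each of its global maximizers nevertheless yields a saddle point.

**Lemma 5.** *Let $y\in Y_\theta(x)$ and $w=\omega(y)$.*

*(i) We have $0\le y\le x$, with $y>0$ if $x>0$. The function $\varphi_\theta$ is nonincreasing with values in $(0,1]$. If $x<x'$ and $y'\in Y_\theta(x')$, then $y\le y'$.*

*(ii) We have $w^2\le\theta$, and for all $z,c\in\mathbb C$,*
$$|wz-c|^2-\theta|z-xc|^2=\Big(\varphi_\theta(x)-\frac{w^2}\rho\Big)|c|^2-(\theta-w^2)|z-yc|^2.\tag{4}$$

*(iii) If $\theta x^2=1$ and $\rho x^2\ge4$, then $Y_\theta(x)=\{(x\pm\sqrt{x^2-4/\rho})/2\}$. Otherwise $w^2<\theta$ and $Y_\theta(x)$ is a single point.*

*Proof.* (i) The location of $y$ follows from the sign of $\psi'$. The claims on $\varphi_\theta$ follow from
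$$\varphi_\theta(x)=\max_{d\ge0}\,[m((x-d)_+)-\theta d^2].$$
Adding the optimality inequalities for $y$ and $y'$ gives $(x'-x)(y'-y)\ge0$.

(ii) Completing the square gives, for any real $w$ and $t$,
$$L(t):=(1-wt)^2+\frac{w^2}\rho-\theta(x-t)^2=\psi(t)+\Big(t^2+\frac1\rho\Big)\big(w-\omega(t)\big)^2.\tag{5}$$
For $w=\omega(y)$, this shows that $L(y)=\varphi_\theta(x)$ and $L'(y)=0$. Since $L$ is quadratic,
$$L(t)=\varphi_\theta(x)-(\theta-w^2)(t-y)^2.\tag{6}$$
Comparing coefficients in (6) gives (4).

If $y=0$, then $w=0$. Otherwise let $\hat y=1/(\rho y)$, and note that $\omega(\hat y)=\omega(y)$. By (5), $L(\hat y)=\psi(\hat y)\le\varphi_\theta(x)$. If $\hat y\ne y$, then (6) gives $w^2\le\theta$. If $\hat y=y$, then $\omega'(y)=0$, so $2(w^2-\theta)=L''(y)=\psi''(y)\le0$.

(iii) If $w^2<\theta$, then $\psi\le L$ and (6) show that $y$ is the only maximizer. If $w^2=\theta$, then $L$ is constant, so $w=\theta x$. This gives $\theta x^2=1$ and $w=1/x$, and $\omega\le\sqrt\rho/2$ gives $\rho x^2\ge4$.

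Conversely, suppose that these two conditions hold. With $w=1/x$, the left side of (5) is constant. The maximizers of $\psi$ are then the roots of $\omega(t)=1/x$, which are the stated points. $\square$

Let $v_1,\dots,v_K$ be an orthonormal eigenbasis of $\tilde H^H\tilde H$, with eigenvalues $x_1^2\le\dots\le x_K^2$ and $x_i\ge0$. Put $u_i=\tilde Hv_i/x_i$ if $x_i>0$, and $u_i=0$ otherwise. Then $\tilde H=\sum_ix_iu_iv_i^H$. Writing $v_{ik}$ for the $k$th entry of $v_i$, define
$$\eta=\max_{j,k}\Big|\Big(\sum_{i\le j}|v_{ik}|^2\Big)^{1/2}-\Big(\frac jK\Big)^{1/2}\Big|.\tag{7}$$
If eigenvalues are repeated, we choose the basis that minimizes $\eta$. Thus $\eta=0$ exactly when $|v_{ik}|^2=1/K$ for all $i,k$. This holds for every circulant Gram matrix, by the Fourier basis.

For a sequence $f=(f_1,\dots,f_K)$, write
$$\bar f=\frac1K\sum_if_i,\qquad[f]_k=\sum_if_i|v_{ik}|^2.$$
If $1\ge f_1\ge\dots\ge f_K\ge0$, then
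$$\Big|\sqrt{[f]_k}-\sqrt{\bar f}\Big|\le\eta,\qquad-2\eta\sqrt{\bar f}\le[f]_k-\bar f\le2\eta\sqrt{\bar f}+\eta^2.\tag{8}$$
For the first inequality, sum by parts and apply the triangle inequality in $\ell_2$ with weights $f_j-f_{j+1}$, where $f_{K+1}=0$. The other two follow from it.

If $\epsilon^2\ge\|\tilde H\|_F^2/K$, some ball contains the origin and $\mu_{\rm CSI}=\mu_{\rm RP}=1$. Through Theorem 10 we therefore assume
$$0<\epsilon^2<\|\tilde H\|_F^2/K.\tag{9}$$
Both designs will be compared with the value of a one-dimensional convex problem:
$$\mu_0=\inf_{\theta>0}\Phi(\theta),\qquad\Phi(\theta)=\theta\epsilon^2+\frac1K\sum_i\varphi_\theta(x_i).\tag{10}$$

A *selection* at $\theta$ is a vector $y$ with $y_i\in Y_\theta(x_i)$. The largest and smallest selections are denoted by $y^+$ and $y^-$. Given a selection, put
$$d_i=x_i-y_i,\quad m_i=m(y_i),\quad w_i=\omega(y_i),\quad\varphi_i=\varphi_\theta(x_i)=m_i-\theta d_i^2.$$
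We associate with it a channel and a set of beamformers:
$$H(y)=\sum_iy_iu_iv_i^H,\qquad W=\sum_iw_iu_iv_i^H,\qquad g_k=\frac{\sqrt{K\sigma^2\rho}}{\|W\|_F}We_k.\tag{11}$$
Here $W\ne0$ by Lemma 5(i). The $k$th column of $H(y)-\tilde H$ has squared norm $[d^2]_k$.

**Lemma 6.** *Let $N(y)$ denote either $\overline{d^2}$ or $\max_k[d^2]_k$. There is $\theta>0$ at which $N(y^+)\le\epsilon^2\le N(y^-)$. In the first case, $\Phi(\theta)=\mu_0$.*

*Proof.* As $\theta\to\infty$, we have $d\to0$, because $\theta d_i^2\le1$. As $\theta\to0$, we have $y\to0$, because $m_i\ge1-\theta x_i^2$. In the latter limit, $N(y)>\epsilon^2$ eventually, by (9).

Consider the set of $\theta$ admitting a selection with $N\le\epsilon^2$, and the set admitting one with $N\ge\epsilon^2$. These sets are nonempty and cover $(0,\infty)$. They are closed in $(0,\infty)$, since limits of maximizers are maximizers. Hence they intersect, and the monotonicity of $N$ gives the first claim.

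For any selection at $\theta$ and any $\theta'>0$,
$$\Phi(\theta')\ge\Phi(\theta)+(\theta'-\theta)(\epsilon^2-\overline{d^2}).$$
Use $y^+$ when $\theta'>\theta$ and $y^-$ when $\theta'<\theta$. $\square$

We first bound the robust design. As in [12], the SINR is controlled through a mean square error.

**Lemma 7.** *Take $\theta$ from Lemma 6 with $N=\overline{d^2}$, and take $y=y^+$. The beamformers (11) have power $K\sigma^2\rho$ and satisfy*
$$\frac1{1+\mathrm{SINR}_k(h)}\le(\sqrt{\mu_0}+3\eta)^2\qquad\text{for all }k\text{ and all }h\in U_k.$$

*Proof.* Let $t=\sqrt{K\sigma^2\rho}/\|W\|_F$ and $n_i=w_i^2/\rho=m_i-m_i^2$. Then $\sigma^2/t^2=\bar n$, and
$$\frac1{1+\mathrm{SINR}_k(h)}=\min_{a\in\mathbb C}\big(\|atW^Hh-e_k\|^2+|a|^2\sigma^2\big)\le\|W^Hh-e_k\|^2+\bar n.$$
Put $z_i=u_i^Hh$ and $c_i=v_i^He_k$. Then $\|W^Hh-e_k\|^2=\sum_i|w_iz_i-c_i|^2$, and Bessel's inequality gives $\sum_i|z_i-x_ic_i|^2\le\epsilon^2$. Summing (4) over $i$ yields
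$$\frac1{1+\mathrm{SINR}_k(h)}\le\theta\epsilon^2+[\varphi]_k+\bar n-[n]_k-\sum_i(\theta-w_i^2)|z_i-y_ic_i|^2.\tag{12}$$
The last sum is nonnegative by Lemma 5(ii). The remaining terms equal
$$\mu_0+([\varphi]_k-\bar\varphi)+(\bar m-[m]_k)+([m^2]_k-\overline{m^2}).$$
The sequences $\varphi$, $m$, and $m^2$ are nonincreasing with values in $[0,1]$. Their averages are at most $\bar m=\bar\varphi+\theta\overline{d^2}\le\mu_0$. By (8), the last display is at most $\mu_0+6\eta\sqrt{\mu_0}+2\eta^2$. $\square$

For the informed transmitter we use a standard consequence of uplink-downlink duality.

**Lemma 8.** *For every $H$, we have $\mu_H\ge\min_k\big((I+\rho H^HH)^{-1}\big)_{kk}$.*

*Proof.* Put $T=I+\rho HH^H$ and
$$b_k=\rho h_k^HT^{-1}h_k=1-\big((I+\rho H^HH)^{-1}\big)_{kk}.$$
Then $\rho h_kh_k^H\preceq b_kT$. Suppose that (1) holds at each $h_k$ and that $\operatorname{Tr}S\le K\sigma^2\rho$. Multiplying (1) by $\rho$ and summing gives
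$$\max_kb_k\cdot\operatorname{Tr}(TS)\ge b\big(\operatorname{Tr}((T-I)S)+K\sigma^2\rho\big)\ge b\operatorname{Tr}(TS).$$
Hence $1/(1+\gamma)=1-b\ge1-\max_kb_k$. $\square$

We can now prove the main result. The channel is obtained by switching singular values one at a time, so that only one summand of (10) is lost. This is the principle behind duality gap estimates for separable problems [13].

**Theorem 9.** *For any $M$, $K\ge2$, $\rho>0$, $\tilde H$, and common radius $\epsilon$ satisfying (9), there is a channel $H^\circ\in U$ of the form (11) such that*
$$\sqrt{\mu_{\rm RP}}-3\eta\le\sqrt{\mu_0}\le\sqrt{\mu_{H^\circ}+\frac1K}+3\eta.\tag{13}$$
*Consequently,*
$$\sqrt{\mu_{\rm CSI}}\le\sqrt{\mu_{\rm SDR}}\le\sqrt{\mu_{\rm RP}}\le\sqrt{\mu_{\rm CSI}+\frac1K}+6\eta.\tag{14}$$
*In particular, $\mu_{\rm RP}-\mu_{\rm CSI}\le1/K$ when $\eta=0$.*

*Proof.* The first inequality of (13) follows from Lemma 7.

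For the second, take $\theta$ from Lemma 6 with $N=\max_k[d^2]_k$. For $0\le j\le K$, let $y^{(j)}$ agree with $y^-$ in its first $j$ entries and with $y^+$ in the others. Each $y^{(j)}$ is a nondecreasing sequence, by Lemma 5(i). Since $y^{(0)}=y^+$ and $y^{(K)}=y^-$, some $j<K$ satisfies
$$N(y^{(j)})\le\epsilon^2\le N(y^{(j+1)}).$$
We use unprimed symbols for $y^{(j)}$ and primed symbols for $y^{(j+1)}$.

The channel $H^\circ=H(y^{(j)})$ lies in $U$. Lemma 8 gives $\mu_{H^\circ}\ge\min_k[m]_k$. By (8), and because the two selections differ in at most one entry,
$$\sqrt{\bar m}\le\sqrt{\mu_{H^\circ}}+\eta,\qquad\overline{m'}\le\bar m+\frac1K.$$
These two inequalities imply
$$\sqrt{\overline{m'}}\le\sqrt{\mu_{H^\circ}+1/K}+\eta.\tag{15}$$

On the other hand, some user $k$ has $\theta\epsilon^2\le\theta[d'^2]_k=[m']_k-[\varphi]_k$. Using (8) and $\bar\varphi\le\overline{m'}$, we get
$$\mu_0\le\theta\epsilon^2+\bar\varphi\le[m']_k+\bar\varphi-[\varphi]_k\le\overline{m'}+4\eta\sqrt{\overline{m'}}+\eta^2\le\Big(\sqrt{\overline{m'}}+2\eta\Big)^2.$$
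Together with (15), this proves (13). Then (14) follows from (2). $\square$

When $\eta=0$, a gap can only come from the case of two maximizers in Lemma 5(iii). For each singular value $x\ge2/\sqrt\rho$, let $I_x$ be the closed interval whose endpoints are the values of $\overline{d^2}$ for $y^+$ and $y^-$ at $\theta=1/x^2$. If $x$ has multiplicity $\nu$, the length of $I_x$ is $(\nu/K)\,x\sqrt{x^2-4/\rho}$.

**Theorem 10.** *Suppose that $\eta=0$, that (9) holds, and that $\epsilon^2$ lies in none of the intervals $I_x$. The last condition is automatic if $\rho\|\tilde H\|^2<4$. Then*
$$\mu_{\rm CSI}=\mu_{\rm SDR}=\mu_{\rm RP}=\mu_0.$$
*At the target $\gamma=1/\mu_0-1$, the beamformers of Lemma 7 are optimal for the robust problem and its relaxation. They satisfy Assumption A, and the corresponding channel $H(y)$ is least favorable.*

*Proof.* Take $\theta$ as in Lemma 7. If $\theta x_i^2=1$ and $\rho x_i^2\ge4$ for some $i$, then $\epsilon^2\in I_{x_i}$, which is excluded. By Lemma 5(iii), the selection is unique and $w_i^2<\theta$ for all $i$. Hence $\overline{d^2}=\epsilon^2$ and $\mu_0=\bar m<1$.

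Since $\eta=0$, we have $[f]_k=\bar f$ for every sequence $f$. So each column of $H(y)-\tilde H$ has norm $\epsilon$. Lemmas 7 and 8 give $\mu_{\rm RP}\le\mu_0\le\mu_{H(y)}$, and (2) gives the equalities.

The beamformers attain $\gamma$ with power $K\sigma^2\rho$. If $p(H(y),\gamma)$ were smaller than this, scaling up would attain a larger target at $H(y)$ within the budget, contradicting $\mu_{H(y)}=\mu_0$. So the beamformers are optimal and $H(y)$ is least favorable.

By optimality, some $h\in U_k$ has $\mathrm{SINR}_k(h)=\gamma$. For any such $h$, (12) forces $z_i=y_ic_i$ for all $i$. The projection of $h-\tilde h_k$ onto the range of $\tilde H$ is then $(H(y)-\tilde H)e_k$, which already has norm $\epsilon$. Thus $h=H(y)e_k$, and Assumption A holds. $\square$

For random estimates, $\eta$ is small whatever the singular values are.

**Corollary 11.** *Suppose that $\tilde HV$ has the same distribution as $\tilde H$ for every unitary $V$. This includes independent $\mathcal{CN}(0,\Sigma)$ columns, with any $M$ and any $\Sigma$. Put $\kappa=(1+12\sqrt{\ln K})/\sqrt K$. With probability at least $1-2/K^2$, simultaneously for all $\epsilon,\rho>0$,*
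$$0\le\sqrt{\mu_{\rm RP}}-\sqrt{\mu_{\rm CSI}}\le\kappa,$$
*and hence*
$$0\le\log_2(1+\gamma_{\rm CSI})-\log_2(1+\gamma_{\rm RP})\le2\log_2\big(1+\kappa\sqrt{1+\gamma_{\rm CSI}}\big).$$

*Proof.* Multiplying $\tilde H$ by an independent Haar unitary does not change its law. It therefore suffices to bound (7) for a Haar basis. For $j<K$, the sum $F=\sum_{i\le j}|v_{ik}|^2$ is then the squared length of $2j$ coordinates of a uniform unit vector in $\mathbb R^{2K}$.

By [14, Lemma 2.2], the event $F\le aj/K$ for $0<a<1$, and the event $F\ge aj/K$ for $a>1$, each have probability at most $e^{-j(a-1-\ln a)}$. Since $a-1-\ln a\ge(\sqrt a-1)^2$, a union bound gives
$$\Pr(\eta\ge t)\le2K^2e^{-Kt^2}.$$
Take $t=2\sqrt{\ln K/K}$ and apply (14). If (9) fails, the gap is zero. $\square$

The constant in $\kappa$ has not been optimized, and this bound is informative only for large $K$. It shows that the rate gap vanishes whenever $1+\gamma_{\rm CSI}=o(K/\ln K)$.

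We now return to power minimization. Let $\tilde H$ have independent $\mathcal{CN}(0,1/M)$ entries, with $K\to\infty$ and $M/K\to\beta\in(0,\infty)$. Almost surely, the empirical distribution of the $x_i^2$ converges to a Marchenko–Pastur law of mean one [15]. Let $q$ be the quantile function of that law, and put
$$\mu_\infty(\rho)=\inf_{\theta>0}\Big\{\theta\epsilon^2+\int_0^1\varphi_\theta\big(\sqrt{q(s)}\big)\,ds\Big\}.$$

**Corollary 12.** *In this model, fix $\gamma>0$ and $0<\epsilon<1$, and set*
$$\epsilon_c^2=\int_0^{1/(1+\gamma)}q(s)\,ds.$$
*If $\epsilon<\epsilon_c$, the equation $\mu_\infty(\rho)=1/(1+\gamma)$ has a unique solution $\rho^*$, and almost surely*
$$\lim\frac{P_{\rm CSI}(\gamma)}{K\sigma^2}=\lim\frac{P_{\rm SDR}(\gamma)}{K\sigma^2}=\lim\frac{P_{\rm RP}(\gamma)}{K\sigma^2}=\rho^*.$$
*If $\epsilon>\epsilon_c$, then almost surely all three powers are infinite for all large $K$.*

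*Proof.* Separating the cases $y\le\tau$ and $y>\tau$ gives, for every $\tau>0$,
$$(1-\theta x^2)_+\le\varphi_\theta(x)\le\max\{1-\theta(x-\tau)_+^2,\ m(\tau)\}.\tag{16}$$
Thus $\varphi_\theta(x)$ decreases to $(1-\theta x^2)_+$ as $\rho\to\infty$. We use this limit to define $\mu_0$ and $\mu_\infty$ at $\rho=\infty$, where they equal their infima over $\rho$.

Let $t$ solve $\int_0^tq=\epsilon^2$. Then
$$\theta\epsilon^2+\int_0^1(1-\theta q)_+\ge\theta\epsilon^2+\int_0^t(1-\theta q)=t,$$
with equality at $\theta=1/q(t)$. So $\mu_\infty(\infty)=t$.

The function $\mu_\infty$ is continuous because $|\partial m/\partial\ln\rho|\le1/4$. It tends to $1$ as $\rho\to0$ because $\varphi_\theta\ge m$. By (16) and Fatou's lemma, the expression defining it starts from $1$ at $\theta=0$ with slope at most $\epsilon^2-1<0$. Its infimum is therefore attained at some $\theta>0$. For $x>0$ the maximizers are positive, so $\varphi_\theta(x)$ decreases strictly in $\rho$. Hence $\mu_\infty$ decreases strictly from $1$ to $t$.

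The function $\varphi_\theta(x)$ is bounded, continuous in $x$, and $x^2$-Lipschitz in $\theta$. The infima may be restricted to $\theta\le1/\epsilon^2$, and $\overline{x^2}\to1$ almost surely. It follows that, almost surely, $\mu_0(\rho)\to\mu_\infty(\rho)$ for every $\rho\in(0,\infty]$. Also $\eta\to0$ almost surely, by the tail bound above and the Borel–Cantelli lemma. Theorem 9 then gives $\sup_\rho|\mu_X-\mu_0|\to0$ for all three problems.

If $\epsilon<\epsilon_c$, then $t<1/(1+\gamma)$, so $\rho^*$ exists and is unique. For $\rho_1<\rho^*<\rho_2$ and large $K$, we get $\rho_1<P_X(\gamma)/(K\sigma^2)\le\rho_2$. If $\epsilon>\epsilon_c$, then $\inf_\rho\mu_X\to t>1/(1+\gamma)$, so for large $K$ no finite power suffices. $\square$

The threshold has a simple meaning. Asymptotically, $K\epsilon_c^2$ is the squared Frobenius distance from $\tilde H$ to the matrices of rank at most $K\gamma/(1+\gamma)$. By Lemma 2, no channel of such a rank can be served even with perfect CSI. In the large-system limit, this is the only obstacle to robust beamforming as well.

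## 5. Sharpness Examples

Two of the examples use an averaging argument. Let $M\ge2$, $\|\tilde h_k\|=1$, and $\epsilon^2\le1/2$. For every unit vector $z\perp\tilde h_k$, the point $(1-\epsilon^2)\tilde h_k+\epsilon\sqrt{1-\epsilon^2}\,z$ lies in $U_k$. For uniform $z$, its second moment matrix is proportional to
$$R_k=\tilde h_k\tilde h_k^H+\frac{\epsilon^2}{(1-\epsilon^2)(M-1)}(I-\tilde h_k\tilde h_k^H)\preceq I.$$
Averaging (1) gives $\operatorname{Tr}G_k>b\operatorname{Tr}(R_kS)$. Hence, for every feasible target of the SDR,
$$\sum_kR_k=cI\quad\Longrightarrow\quad b<1/c.\tag{17}$$
The argument also allows each user its own radius.

*5.1. The Term $1/K$.* Let $\tilde H=I$, so that $\eta=0$, and let $\epsilon^2<1/K$. Every $H\in U$ is nonsingular, since $\|H-I\|_F<1$. By Lemma 2, $\mu_{\rm CSI}\to0$ as $\rho\to\infty$. On the other hand, (17) applies with $c=1/(1-\epsilon^2)$ and gives $\mu_{\rm SDR}\ge\epsilon^2$. Letting $\epsilon^2\uparrow1/K$ shows that the term $1/K$ in (14) cannot be reduced.

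*5.2. The Order for Rayleigh Estimates.* Let $M=2K$, with independent $\mathcal{CN}(0,1/M)$ entries. The extreme singular values converge almost surely to $1\pm1/\sqrt2$ [15], so eventually all singular values lie in $[1/4,2]$.

Take $\epsilon=1/(5\sqrt K)$. Every $H\in U$ has full column rank, so $\mu_{\rm CSI}\to0$ as $\rho\to\infty$. Lemma 3 gives $\sqrt{\mu_{\rm SDR}}\ge\epsilon/3=1/(15\sqrt K)$. The uniform bound $\kappa$ is therefore optimal up to a factor of order $\sqrt{\ln K}$.

*5.3. Unequal Users.* Let $M\ge2$, $K=4M$, $\zeta=e^{2\pi\mathrm i/K}$, and
$$\tilde h_k=M^{-1/2}(1,\zeta^k,\dots,\zeta^{(M-1)k})^T.$$
The Gram matrix is circulant, and any $M$ of the estimates are independent. The sum of $\tilde h_k\tilde h_k^H$ equals $2I$ over the odd users and also over the even users. Give the odd users squared radius $1/3$ and the even users radius zero. Then $\sum_kR_k=3I+2I$, and (17) forces $\gamma<1/4$ in the SDR.

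Now consider a subspace of dimension $r<M$, with projector $\Pi$. It contains at most $r$ even channels. If it meets the ball of an odd user, then $\|\Pi\tilde h_k\|^2\ge2/3$. These squared norms sum to $2r$ over the odd users, so it meets at most $3r$ such balls. Thus $|J|\le4\operatorname{rank}H_J$ for every $H\in U$ and every $J$, the case of rank $M$ being trivial.

By Lemma 2, $P_{\rm CSI}(3/10)<\infty$, and this remains true when the even users have a small positive radius. For every $M\ge2$ and all sufficiently large $\rho$, we therefore have
$$\mu_{\rm CSI}\le10/13<4/5\le\mu_{\rm SDR}.$$
So the common radius in Theorem 9 cannot be dropped. Moreover, rescaling the even users' balls about the origin makes all radii equal without changing which targets are feasible. So the term in $\eta$ cannot be dropped either.

## 6. Conclusion

For a common radius, noise level, and target, we have examined how far robust beamforming can be reduced to one perfect-CSI instance. Apart from finitely many radii, the exact reduction and Assumption A fail near any feasibility limit above $1/(K-1)$. The approximate reduction holds with an error controlled by $1/K$ and by the unevenness $\eta$ of the singular vectors. In large Rayleigh systems with statistically identical users, one channel obtained by shrinking singular values accounts asymptotically for the whole cost of robustness. We have not determined whether the logarithm in Corollary 11 is necessary, nor the limiting gap when the users have different radii.

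## References

[1] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, chapter 18, CRC Press, 2001.

[2] G. Zheng, K. K. Wong, and T. S. Ng, "Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions," *EURASIP Journal on Advances in Signal Processing*, Article ID 609028, 2008.

[3] E. Song, Q. Shi, M. Sanjabi, R. Sun, and Z.-Q. Luo, "Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight?" *EURASIP Journal on Wireless Communications and Networking*, article 243, 2012.

[4] W.-K. Ma, J. Pan, A. M.-C. So, and T.-H. Chang, "Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result," *IEEE Transactions on Signal Processing*, vol. 65, 2017; arXiv:1602.01569.

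[5] Y. Wang and R. Shi, "Tightness of semidefinite programming relaxation to robust transmit beamforming with SINR constraints," *Mathematical Problems in Engineering*, 2013.

[6] T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications," in *Proceedings of the 45th Asilomar Conference on Signals, Systems and Computers*, 2011; arXiv:1204.0166.

[7] J. Wang and D. P. Palomar, "Robust MMSE precoding in MIMO channels with pre-fixed receivers," *IEEE Transactions on Signal Processing*, vol. 58, no. 11, 2010.

[8] J. Wang and M. Bengtsson, "Joint optimization of the worst-case robust MMSE MIMO transceiver," *IEEE Signal Processing Letters*, vol. 18, no. 5, 2011.

[9] S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Transactions on Information Theory*, vol. 58, no. 7, 2012.

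[10] R. Hunger and M. Joham, "A complete description of the QoS feasibility region in the vector broadcast channel," *IEEE Transactions on Signal Processing*, vol. 58, no. 7, 2010.

[11] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, vol. 134, 1998.

[12] M. B. Shenouda and T. N. Davidson, "Nonlinear and linear broadcasting with QoS requirements: tractable approaches for bounded channel uncertainties," *IEEE Transactions on Signal Processing*, vol. 57, no. 5, 2009.

[13] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, no. 3, 1976.

[14] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, no. 1, 2003.

[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition, Springer, 2010.
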